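\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1_{\mathcal E}}

\begin{document}
\title{Randomized 1/2-Order Algorithms Beat the $1/\varepsilon$ Rate
for Smooth Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomized 1/2-Order Algorithms}
\institute{}
\maketitle

\begin{abstract}
A 1/2-order oracle for the problem $\min_x\max_y f(x,y)$ returns the value of
$f$ and its gradient in $y$, but no gradient in $x\in\R^n$. For $L$-smooth
convex-concave problems on sets of diameter $D$, the known methods in high
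dimension use about $nLD^2/\varepsilon$ queries, which is $n$ times the optimal
first-order complexity. We prove that this bound is optimal for deterministic
methods and that randomized methods beat it by a polynomial factor. Our
algorithm reaches duality gap $\varepsilon$ with
$\Ot(n(LD^2/\varepsilon)^{5/6})$ queries. In the
strongly-convex-strongly-concave case it needs $\Ot(n\kappa^{5/6})$ queries
instead of $\Ot(n\kappa)$. These bounds hold for every $n$, do not depend on
the dimension of $y$, and require neither bilinear coupling nor a Lipschitz
Hessian. The main tool is a structural result: convexity-concavity forces the
coupling to act almost linearly on random perturbations, and this linear action
can be learned from gradients in $y$ alone.
\end{abstract}

\section{Introduction}

Derivative-free methods are used when a function can be evaluated but not
differentiated \cite{conn,nesterov-spokoiny}. Finite differences recover a
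gradient in $\R^n$ from $n+1$ values, so a first-order method can be simulated
at $n$ times its cost. For smooth convex minimization in high dimension, this
simple reduction is optimal even among randomized methods \cite{dorn}.

In a saddle-point problem the two players may have different information. In
adversarial training, for example, one side can use backpropagation while the
other sees a black box. In a Lagrangian, the gradient in the multipliers is the
vector of constraint values. Sadiev, Beznosikov, Dvurechensky and Gasnikov
\cite{sadiev} introduced \emph{1/2-order methods} for such situations. Their
method runs Mirror-Prox \cite{nemirovski} with finite differences in $x$ and
exact gradients in $y$, and makes $\mathcal O(nLD^2/\varepsilon)$ queries.

Each factor in this bound has a reason. A query reveals only one directional
derivative in $x$, and even full gradients do not improve the rate
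$1/\varepsilon$ \cite{ouyang-xu}. We ask whether the \emph{product} is
necessary. There is room for a gain, because gradients in $y$ carry information
about gradients in $x$. If the coupling is bilinear, $n+1$ of them reveal its
matrix. For a general smooth function, however, the mixed Hessian may be
discontinuous, and its value at one point need not predict its value nearby.

\subsection{Our contribution and related works}

The first part of the paper gives a randomized method with exponent $5/6$ in
place of $1$, for general smooth convex-concave functions and arbitrary compact
convex constraints (Theorem~\ref{th:main}). The second part shows that
randomization is essential: the method of \cite{sadiev} is optimal among
deterministic methods in high dimension (Theorem~\ref{th:lower}).
Table~\ref{tab} lists the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}\setlength{\tabcolsep}{6pt}
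\begin{tabular}{cccc}
\hline
\textbf{Source}&\textbf{Class}&\textbf{Methods}&\textbf{Number of queries}\\\hline
\cite{sadiev}&C-C&deterministic&$\mathcal O(nLD^2/\varepsilon)$\\
\cite{gladin}&SC-SC&randomized&$\Ot(n\kappa)$\\
\cite{dorn}&C-C&randomized&$\Omega(n\min\{n,\sqrt{LD^2/\varepsilon}\})$\\\hline
\textbf{Theorem \ref{th:main}}&C-C&randomized&$\Ot(n(LD^2/\varepsilon)^{5/6})$\\
\textbf{Theorem \ref{th:main}}&SC-SC&randomized&$\Ot(n\kappa^{5/6})$\\
\textbf{Theorem \ref{th:lower}}&C-C&deterministic&$\Omega(nLD^2/\varepsilon)$ $^*$\\\hline
\end{tabular}
\medskip
\caption{Complexity with a 1/2-order oracle. C-C means convex-concave, SC-SC
means strongly-convex-strongly-concave with condition number $\kappa$, and $n$
is the dimension of the block without gradients. $^*$For sufficiently large
dimensions.}
\label{tab}
\end{table}

Gladin et al.\ \cite{gladin} added acceleration and cutting planes to the mixed
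oracle setting. Dorn et al.\ \cite{dorn} proved the randomized lower bound in
the table and asked for the joint complexity of values and partial gradients.
We settle the total count for deterministic methods in high dimension. For
randomized methods we do not obtain a matching lower bound: the optimal exponent
lies in $[1/2,5/6]$.

Other methods also reuse a linear model of the operator. Lazy Hessian methods
\cite{lazy} assume a Lipschitz Hessian, and the matrix game methods of
\cite{kos} use exact bilinearity. Zeroth-order minimization is known to be
faster when the Hessian has small trace \cite{yue}. We make none of these
assumptions.

Several of our tools are standard: an accelerated proximal outer loop
\cite{catalyst,lin-jin-jordan}, anchoring \cite{halpern}, occasional full
gradients as control variates \cite{svrg}, and simulation of a noisy channel by
rejection sampling \cite{harsha}. The new ingredients are the learning bound of
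Lemma~\ref{lem:learn} and a noisy iteration whose \emph{mean} trajectory can be
extrapolated. The former is inspired by the use of Gaussian linearization in
$K$-convexity theory \cite{pisier}, and its proof uses martingale embeddings as
in \cite{emz}.

\section{Problem setup and assumptions}

The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\X}\max_{y\in\Y}f(x,y),
\end{equation}
with known compact convex sets $\X\subset\R^n$ and $\Y\subset\R^{n_y}$. Passing
to affine hulls, we may assume that both have nonempty interior. The error of a
feasible pair is
\[
\gap_f(x,y)=\max_{y'\in\Y}f(x,y')-\min_{x'\in\X}f(x',y).
\]
A \emph{query} at $(x,y)\in\R^n\times\Y$ returns the exact pair
$\big(f(x,y),\nabla_yf(x,y)\big)$. We count queries only. The point $x$ may lie
outside $\X$; our algorithm uses this freedom and our lower bound allows it.

\textbf{Assumption 1.} The diameters of $\X$ and $\Y$ are at most $D$, and
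$\|\nabla f\|\le M$ on $\X\times\Y$.

\textbf{Assumption 2.} On $\R^n\times\Y$, the function $f$ is convex in $x$ and
concave in $y$.

\textbf{Assumption 2(s).} On $\R^n\times\Y$, the function $f$ is
$\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$.

\textbf{Assumption 3.} The gradient $\nabla f$ is $L$-Lipschitz on
$\R^n\times\Y$.

These constants are known to the algorithm. The quotient
$(f(x+\tau g,y)-f(x,y))/\tau$ differs from $\la\nabla_xf(x,y),g\ra$ by at most
$L\tau\|g\|^2/2$. Hence two queries give a directional derivative, and $n+1$
queries give $\nabla_xf$, to any prescribed accuracy.

\section{Notation and Definitions}

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and
$\|\cdot\|_F$ is the Frobenius norm. We write $\Pi$ for Euclidean projection,
$\kappa_x=L/\mu_x$ and $\kappa_y=L/\mu_y$. The letter $C$ denotes absolute
constants that may change from line to line. We assume $\varepsilon\le LD^2$.
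The notation $\Ot$ hides powers of the logarithms of $n$, the condition numbers,
$(MD+LD^2)/\varepsilon$ and, where it occurs, $1/\delta$.

\textbf{Definition 1.} Let $\kappa\ge2$, $\eta=\kappa^{-1/3}$ and
$\ell=\kappa^{1/3}$, so that $\ell^2=\eta\kappa$. A \emph{normalized problem}
is a problem \eqref{eq:problem} with objective
\[
G(x,y)=\psi(x,y)+\tfrac12\|x-w\|^2,
\]
where $w$ is known and, on $\R^n\times\Y$:
\begin{itemize}
\item $\psi$ is convex in $x$ and $1$-strongly concave in $y$;
\item $\nabla_x\psi$ is $\eta$-Lipschitz in $x$ and $\ell$-Lipschitz in $y$;
\item $\nabla_y\psi$ is $\ell$-Lipschitz in $x$ and $\kappa$-Lipschitz in $y$.
\end{itemize}
Under Assumptions 2(s) and 3 with $\kappa_y\ge2$, the proximal subproblem
\begin{equation}\label{eq:prox}
f(x,y)+\tfrac\Lambda2\|x-w\|^2,\qquad \Lambda=L\kappa_y^{1/3},
\end{equation}
is normalized with $\kappa=\kappa_y$ in the variables $\sqrt\Lambda\,x$ and
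$\sqrt{\mu_y}\,y$.

\textbf{Definition 2.} Given a normalized problem, a feasible point $(x^0,y^0)$
and a scale $\Delta>0$, put $\bar\Delta=\Delta+\gap_G(x^0,y^0)$ and
\[
c(y)=\nabla_x\psi(x^0,y),\qquad
R(y)=\max_{y'\in\Y}\psi(x^0,y')-\psi(x^0,y).
\]

The function $R$ is convex and nonnegative, and $R(y^0)\le\gap_G(x^0,y^0)$.
The map $c$ is the quantity that is expensive to evaluate. It is almost affine
wherever $R$ is small. All proofs are given in the appendix.

\begin{lemma}\label{lem:affine}
Every random point $y\in\Y$ satisfies
$\|\E c(y)-c(\E y)\|^2\le2\eta\,\E R(y)$.
\end{lemma}

The next lemma shows that a vector observed through Gaussian noise can cost far
fewer than $n$ measurements.

\begin{lemma}\label{lem:sample}
Let $\theta\in\R^n$ be unknown and $\delta\in(0,1/2)$. Suppose that one
measurement returns $\la\theta,g\ra$, for a chosen $g$, to a chosen positive
accuracy. There is a procedure $\mathtt{Sample}(\theta)$ whose output is within
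total variation distance $\delta$ of $\mathcal N(\theta,I)$ and which makes at
most $C(1+\|\theta\|^2)\ln^2(2n/\delta)$ measurements in expectation.
\end{lemma}

\section{Randomized 1/2-Order Methods}

We solve a normalized problem by a gradient method with Gaussian noise in $x$.
By Lemma~\ref{lem:sample}, a step is cheap if we can predict $\nabla_x\psi$ and
only have to sample the prediction error. Algorithm~\ref{alg:learn} builds the
linear part of the predictor from gradients in $y$.

\begin{algorithm}[H]
\caption{{\tt LearnCoupling}}\label{alg:learn}
\begin{algorithmic}
\State {\bf Input:} $x^0,y^0,\Delta,\delta$.
\State $m=\lceil16n+\kappa+32\ln(1/\delta)\rceil$, \ $s^2=\Delta/(\eta n)$,
\ $p_1=y^0$.
\For{$j=1,\dots,m$}
\State Draw $d_j\sim\mathcal N(0,s^2I_n)$ and query
$a_j^\pm=\nabla_y\psi(x^0\pm d_j,p_j)$.
\State $\alpha_j=(a_j^+-a_j^-)/2$, \quad
$p_{j+1}=\Pi_\Y\big[p_j+a_j^+/(2\kappa)\big]$.
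\EndFor
\State Let $\mathsf D$ and $\mathsf A$ have rows $d_j^\top$ and $\alpha_j^\top$.
\State {\bf Output:} the least squares solution
$A=\mathsf D^{+}\mathsf A\in\R^{n\times n_y}$.
\end{algorithmic}
\end{algorithm}

Write $e(y)=c(y)-Ay$ for the residual. Let $\mathcal E$ be the event that the
smallest singular value of $\mathsf D$ is at least $s\sqrt m/2$.

\begin{lemma}\label{lem:learn}
The event $\mathcal E$ has probability at least $1-\delta$. Moreover:
\begin{itemize}
\item[(a)] For fixed $p,p'\in\Y$, we have
$\E[\one\|e(p)-e(p')\|^2]\le10\ell^2\|p-p'\|^2$.
\item[(b)] Let $y\in\Y$ be a $\sqrt{\Delta/n}$-Lipschitz function of a standard
Gaussian vector, of any dimension, that is independent of
Algorithm~\ref{alg:learn}. Then
\[
\E\big[\one\|e(y)-\E_ye(y)\|^2\big]
\le C\kappa^{1/6}\ln\kappa\,\big(\bar\Delta+\E R(y)\big),
\]
where $\E_y$ is the expectation over $y$ with $A$ fixed.
\end{itemize}
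\end{lemma}

The variance of $c(y)$ itself can be of order $\ell^2\Delta=\kappa^{2/3}\Delta$.
Thus one matrix removes most of it, although the Hessian of $\psi$ need not be
continuous.

It remains to predict the mean of $e(y_k)$ along the iterations. By
Lemma~\ref{lem:affine}, this mean is close to $e(\E y_k)$. We therefore make the
path $k\mapsto\E y_k$ smooth, using an anchor at the starting point and an
auxiliary variable $v$ that follows $y$. Then a few full gradients suffice for
extrapolation. The parameters are
\[
B=\lceil\kappa^{1/6}\rceil,\quad h=\frac1{16\kappa},\quad k_0=24B,\quad
k_{i+1}=k_i+\lceil k_i/B\rceil .
\]
Let $N$ be the first $k_i$ with $h(N-k_0)\ge72(1+2\ln N)$, and put
\[
T=h(N-k_0),\qquad \sigma^2=\frac{\Delta}{n(N-k_0)}=\frac{h\Delta}{nT}.
\]
Since $k_{i+1}\le3k_i$, we have $N=\mathcal O(\kappa\ln\kappa)$ and
$T=\Theta(\ln\kappa)$. The iterations are split into \emph{windows}
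$I_i=\{k_i,\dots,k_{i+1}-1\}$. Let $H_k=\sum_{j=k_0}^{k-1}1/j$. Denote by
$\tilde y_i$ and $t_i$ the averages of $y_k$ and $H_k$ over $k\in I_i$. In the
first three windows the predictor is $b_k=c(y_k)$. For $k\in I_i$ with $i\ge3$
it is
\begin{equation}\label{eq:pred}
b_k=Ay_k+(1+\omega_k)e(\tilde y_{i-1})-\omega_ke(\tilde y_{i-3}),\qquad
\omega_k=\frac{H_k-t_{i-1}}{t_{i-1}-t_{i-3}}.
\end{equation}
The required values of $c$ are computed by finite differences with error at most
$\sqrt\Delta$.

\begin{algorithm}[H]
\caption{{\tt Stage}}\label{alg:stage}
\begin{algorithmic}
\State {\bf Input:} $x^0,y^0,\Delta,\delta$.
\State Compute $A$ by Algorithm~\ref{alg:learn}. Set
$(x_{k_0},y_{k_0},v_{k_0})=(x^0,y^0,y^0)$.
\For{$k=k_0,\dots,N-1$}
\State $\xi_k=hb_k+\sigma\,\mathtt{Sample}(\theta_k)$, where
$\theta_k=\frac h\sigma(\nabla_x\psi(x_k,y_k)-b_k)$.
\State $x_{k+1}=\Pi_\X\big[x_k-\xi_k-h(x_k-w)-\frac4k(x_k-x^0)\big]$.
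\State $y_{k+1}=\Pi_\Y\big[y_k+h\nabla_y\psi(x_k,y_k)-\frac4k(y_k-y^0)
-\frac Bk(y_k-v_k)\big]$.
\State $v_{k+1}=v_k-\frac4k(v_k-y^0)+\frac Bk(y_k-v_k)$.
\EndFor
\State {\bf Output:} the average $(\hat x,\hat y)$ of $(x_k,y_k)$ over
$k_0<k\le N$.
\end{algorithmic}
\end{algorithm}

The vector $\theta_k$ is never computed. Each measurement of it costs two
queries.

The \emph{ideal run} is the same recursion with
$\xi_k=h\nabla_x\psi(x_k,y_k)+\sigma g_k$, where the $g_k$ are independent
standard Gaussian vectors, independent of Algorithm~\ref{alg:learn}. Its
trajectory does not depend on the predictor. We couple the two runs maximally at
each step, conditionally on the past. The actual run \emph{fails} if
$\mathcal E$ does not hold, or at the first step where it differs from the ideal
run.

\begin{theorem}\label{th:stage}
For a normalized problem, Algorithm~\ref{alg:stage} fails with probability at
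most $N\delta$. The output of the ideal run satisfies
\[
\E\gap_G(\hat x,\hat y)\le\bar\Delta/4 .
\]
The expected number of queries until termination or failure is
$\Ot\big(n\kappa^{1/6}\bar\Delta/\Delta+\kappa\big)$.
\end{theorem}

The complete method is the accelerated proximal point method in $x$. It solves
each subproblem \eqref{eq:prox} by repeating Algorithm~\ref{alg:stage} and
halving $\Delta$ each time. For small $n$ we use cutting planes instead.

\begin{theorem}\label{th:main}
Under Assumptions 1 and 3, a randomized method finds a feasible pair with
$\gap_f\le\varepsilon$, with probability at least $3/4$, within the following
number of queries:
\begin{itemize}
\item[(i)] under Assumption 2(s),
\[
\Ot\big(\sqrt{\kappa_x}\,(n\kappa_y^{1/3}+\kappa_y^{7/6})\big);
\]
\item[(ii)] under Assumption 2(s) with $\kappa=\max\{\kappa_x,\kappa_y\}$, for
all $n$ and $n_y$,
\[
\Ot\big(n\kappa^{5/6}\big);
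\]
\item[(iii)] under Assumption 2, for all $n$ and $n_y$,
\[
\Ot\Big(n\big(LD^2/\varepsilon\big)^{5/6}\Big).
\]
\end{itemize}
\end{theorem}

\textbf{Remark.} The exponent comes from balancing three costs. Up to
logarithms, a stage spends $nB$ queries on full gradients, $n\ell^2/B^3$ on
extrapolation errors, and $n\ell\sqrt\eta$ on the fluctuations in
Lemma~\ref{lem:learn}(b). Our parameters make each of them $n\kappa^{1/6}$.
For $\kappa_x=\kappa_y=\kappa$ there are
$\Ot(\sqrt{\kappa/\eta})=\Ot(\kappa^{2/3})$ stages. Only $\Ot(n+\kappa)$ queries
per stage use the gradient in $y$. The others use only the value of $f$.

\section{Deterministic 1/2-Order Methods}

With exact values, the mixed oracle method of \cite[Section 5.2]{sadiev} is
deterministic and makes $\mathcal O(nLD^2/\varepsilon)$ queries. The next
theorem matches this bound.

\begin{theorem}\label{th:lower}
There are absolute constants $c_0,C>0$ with the following property. Suppose that
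$k=\lfloor c_0LD^2/\varepsilon\rfloor\ge1$, $n\ge Ck^4\ln(2k)$ and $n_y\ge nk$,
and let $\X,\Y$ be Euclidean balls of diameter $D$. For every deterministic
method that makes fewer than $k\lfloor n/2\rfloor$ queries, there is a function
satisfying Assumptions 1, 2 and 3, with $M\le CLD$, on which its output has
$\gap_f>\varepsilon$.
\end{theorem}

The proof combines a bilinear chain \cite{ouyang-xu}, a coupling that vanishes
near the origin as in \cite{li}, and the phased resisting oracle of \cite{peng}.
As in \cite{peng}, a perspective construction handles queries of large norm.

\section{Conclusion}

For 1/2-order methods, the product of the dimension and the first-order
complexity is the exact deterministic cost in high dimension. Randomization
lowers it by a polynomial factor on the whole smooth convex-concave class. The
optimal randomized exponent, between $1/2$ and $5/6$, remains open. So do
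extensions to stochastic oracles, to non-Euclidean geometry, and to queries
restricted to $\X$.

\begin{thebibliography}{99}
\bibitem{lazy} Chen, L., Liu, C., Zhang, J.: Second-order min-max optimization
with lazy Hessians. arXiv:2410.09568 (2024)
\bibitem{conn} Conn, A.R., Scheinberg, K., Vicente, L.N.: Introduction to
Derivative-Free Optimization. SIAM (2009)
\bibitem{davidson} Davidson, K.R., Szarek, S.J.: Local operator theory, random
matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces,
vol.~1 (2001)
\bibitem{dorn} Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A.,
Tupitsa, N., Gasnikov, A.: Lower bounds for gradient-free convex optimization
and convex-concave saddle-point problems. arXiv:2610.00345 (2026)
\bibitem{emz} Eldan, R., Mikulincer, D., Zhai, A.: The CLT in high dimensions:
quantitative bounds via martingale embedding. Ann. Probab. \textbf{48} (2020)
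\bibitem{gladin} Gladin, E., Sadiev, A., Gasnikov, A., Dvurechensky, P.,
Beznosikov, A., Alkousa, M.: Solving smooth min-min and min-max problems by
mixed oracle algorithms. arXiv:2103.00434 (2021)
\bibitem{grunbaum} Gr\"unbaum, B.: Partitions of mass-distributions and of
convex bodies by hyperplanes. Pacific J. Math. \textbf{10} (1960)
\bibitem{halpern} Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer.
Math. Soc. \textbf{73} (1967)
\bibitem{harsha} Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J.: The
communication complexity of correlation. IEEE Trans. Inf. Theory \textbf{56}
(2010)
\bibitem{svrg} Johnson, R., Zhang, T.: Accelerating stochastic gradient descent
using predictive variance reduction. In: NIPS (2013)
\bibitem{kos} Karmarkar, I., O'Carroll, L., Sidford, A.: Solving zero-sum games
with fewer matrix-vector products. arXiv:2509.04426 (2025)
\bibitem{li} Li, Y., Zhang, H., Zhang, C., Wu, W., Zheng, C., Fang, C., Li, H.,
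Lin, Z.: Near-optimal higher-order oracle complexity for convex--concave minimax
optimization. arXiv:2609.28246 (2026)
\bibitem{catalyst} Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for
first-order optimization. In: NIPS (2015)
\bibitem{lin-jin-jordan} Lin, T., Jin, C., Jordan, M.I.: Near-optimal algorithms
for minimax optimization. In: COLT (2020)
\bibitem{nemirovski} Nemirovski, A.: Prox-method with rate of convergence
$O(1/t)$ for variational inequalities with Lipschitz continuous monotone
operators and smooth convex-concave saddle point problems. SIAM J. Optim.
\textbf{15} (2004)
\bibitem{nesterov-spokoiny} Nesterov, Y., Spokoiny, V.: Random gradient-free
minimization of convex functions. Found. Comput. Math. \textbf{17} (2017)
\bibitem{ouyang-xu} Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order
methods for convex-concave bilinear saddle-point problems. Math. Program.
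\textbf{185} (2021)
\bibitem{peng} Peng, Y., Tang, Z., Jia, W.: Lower bounds for smooth nonconvex
zeroth-order optimization: the price of determinism under low curvature trace.
arXiv:2610.27550 (2026)
\bibitem{pisier} Pisier, G.: The Volume of Convex Bodies and Banach Space
Geometry. Cambridge University Press (1989)
\bibitem{sadiev} Sadiev, A., Beznosikov, A., Dvurechensky, P., Gasnikov, A.:
Zeroth-order algorithms for smooth saddle-point problems. arXiv:2009.09908
(2020)
\bibitem{schmidt} Schmidt, M., Le Roux, N., Bach, F.: Convergence rates of
inexact proximal-gradient methods for convex optimization. In: NIPS (2011)
\bibitem{yue} Yue, P., Yang, L., Fang, C., Lin, Z.: Zeroth-order optimization
with weak dimension dependency. arXiv:2307.05753 (2023)
\end{thebibliography}

\appendix

\section{General facts and technical lemmas}

We use four known facts.

\textbf{Fact 1} (Gaussian Poincar\'e inequality). A real $\beta$-Lipschitz
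function of a standard Gaussian vector has variance at most $\beta^2$.

\textbf{Fact 2} \cite[Theorem II.13]{davidson}. For $m\ge n$, the smallest
singular value of an $m\times n$ standard Gaussian matrix is at least
$\sqrt m-\sqrt n-t$ with probability at least $1-\exp(-t^2/2)$.

\textbf{Fact 3} \cite[Proposition 4]{schmidt}. Let $\Phi$ be $\Lambda$-smooth
and $\mu$-strongly convex on $\R^n$, and let $\gamma=\mu/\Lambda$. Suppose that
Nesterov's method receives gradients with errors of norm at most $\nu$ at its
query points $w_t+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(w_t-w_{t-1})$. Then
\[
\Phi(w_t)-\min\Phi\le
C\big[(1-\sqrt\gamma)^t(\Phi(w_0)-\min\Phi)+\nu^2/(\mu\gamma)\big].
\]

\textbf{Fact 4} \cite{grunbaum}. A halfspace whose boundary passes through the
centroid of a convex body contains at most $2/3$ of its volume.

The following inequality is the core of Lemma~\ref{lem:learn}. It turns a
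one-sided bound for all couplings into a variance bound for the independent
coupling.

\begin{lemma}\label{lem:gauss}
Let $U:\R^n\to\R^d$ and $V:\R^{n'}\to\R^d$ be Lipschitz with constants
$\beta_U,\beta_V$ and have mean zero under the standard Gaussian measures.
Suppose that $\E\la U(g),V(g')\ra\ge-\Gamma$ for every coupling of standard
Gaussian vectors $g,g'$. Then, for independent $g,g'$ and every $\nu\in(0,1)$,
\[
\E\la U(g),V(g')\ra^2\le
4\beta_U\beta_V\Gamma\big(2+\ln(1/\nu)\big)+2\beta_U^2\beta_V^2n\nu .
\]
\end{lemma}

\textbf{Proof.} By scaling, assume $\beta_U=\beta_V=1$. The independent coupling
shows that $\Gamma\ge0$. For $t<1$, let $J_t(a)$ and $K_t(a)$ be the Jacobians
of $a\mapsto\E U(a+\sqrt{1-t}\,g)$ and $a\mapsto\E V(a+\sqrt{1-t}\,g')$. Their
operator norms are at most $1$. Gaussian integration by parts gives
$K_t(a)=(1-t)^{-1/2}\E[V(a+\sqrt{1-t}\,g')g'^\top]$. The coordinates of $g'$ are
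orthonormal in $L^2$, so Bessel's inequality yields
\begin{equation}\label{eq:frob}
\|K_t(a)-K_t(a')\|_F^2\le\|a-a'\|^2/(1-t).
\end{equation}
The same bound holds for $J_t$.

Let $W,W'$ be independent Brownian motions in $\R^n$ and $\R^{n'}$. By It\^o's
formula, $U(W_1)=\int_0^1J_t(W_t)\,dW_t$. Hence the covariance of $U(W_1)$ is
$\int_0^1\Sigma_t\,dt$, where $\Sigma_t=\E J_t(W_t)J_t(W_t)^\top$. Since
$J_t(W_t)$ is a martingale, $\Sigma_t$ is nondecreasing in the semidefinite
order. Define $\Sigma'_t$ in the same way for $V$. Bounding both times by the
larger one gives
\begin{equation}\label{eq:cov}
\E\la U(W_1),V(W'_1)\ra^2=\int_0^1\!\!\int_0^1\tr(\Sigma_r\Sigma'_t)\,dr\,dt
\le2\int_0^1q(t)\,dt,
\end{equation}
where $q(t)=\tr(\Sigma_t\Sigma'_t)=\E\|J_t(W_t)^\top K_t(W'_t)\|_F^2\le n$.

We now construct a coupling. Let $\widehat W_0=0$ and
\[
d\widehat W_t=-\tfrac12P_t^\top dW_t+\big(I-\tfrac14P_t^\top P_t\big)^{1/2}dW'_t,
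\]
where $P_t=J_t(W_t)^\top K_t(\widehat W_t)$ for $t\le1-\nu$ and $P_t=0$
afterwards. Since $\|P_t\|\le1$ and \eqref{eq:frob} holds, the coefficients are
bounded and Lipschitz, so a strong solution exists. By L\'evy's
characterization, $\widehat W$ is a standard Brownian motion. The hypothesis and
It\^o's isometry give
\[
-\Gamma\le\E\la U(W_1),V(\widehat W_1)\ra=-\tfrac12\int_0^1\E\|P_t\|_F^2\,dt .
\]
Using $1-\sqrt{1-a}\le a$ on $[0,1]$, we also get
\[
\E\|\widehat W_t-W'_t\|^2\le
\big(\tfrac14+\tfrac1{16}\big)\int_0^1\E\|P_r\|_F^2\,dr\le\Gamma .
\]
By \eqref{eq:frob}, it follows that $q(t)\le2\E\|P_t\|_F^2+2\Gamma/(1-t)$ for
$t\le1-\nu$. Therefore $\int_0^1q\le4\Gamma+2\Gamma\ln(1/\nu)+n\nu$. Substitute
this into \eqref{eq:cov}. \qed

\begin{lemma}\label{lem:coco}
For a normalized problem, the operator $F=(\nabla_xG,-\nabla_yG)$ satisfies
$\|F(z)-F(z')\|^2\le4\kappa\la F(z)-F(z'),z-z'\ra$.
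\end{lemma}

\textbf{Proof.} By mollification in the interior of the domain and continuity,
we may assume that $G$ is twice continuously differentiable. The Jacobian of $F$
is $H+S$, where $H$ is symmetric with $I\preceq H\preceq\kappa I$, and $S$ is
skew-symmetric with $\|S\|^2\le\ell^2\le\kappa$. Thus
\[
\|(H+S)u\|^2\le2\kappa\la Hu,u\ra+2\kappa\|u\|^2\le4\kappa\la(H+S)u,u\ra.
\]
Integrate along the segment from $z'$ to $z$ and use Jensen's inequality. \qed

\section{Proof of Lemma \ref{lem:affine}}

Convexity and smoothness in $x$ give, for all $d\in\R^n$ and $y\in\Y$,
\begin{equation}\label{eq:sandwich}
0\le\psi(x^0+d,y)-\psi(x^0,y)-\la c(y),d\ra\le\tfrac\eta2\|d\|^2 .
\end{equation}
Concavity gives $\E\psi(x^0+d,y)\le\psi(x^0+d,\E y)$. Apply the lower bound of
\eqref{eq:sandwich} on the left and the upper bound on the right:
\[
\la\E c(y)-c(\E y),d\ra-\tfrac\eta2\|d\|^2
\le\psi(x^0,\E y)-\E\psi(x^0,y)\le\E R(y).
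\]
Maximize over $d$. \qed

\section{Proof of Lemma \ref{lem:sample}}

Let $\lambda=\lceil\log_2(4n/\delta)\rceil$. Measure $\theta$ along $\lambda$
independent standard Gaussian vectors, to accuracy $1/2$. Let $\rho$ be one plus
twice the largest absolute answer, and put $K=\lceil8\lambda\rho^2\rceil$. Then
$\Pr(\rho<\|\theta\|)\le2^{-\lambda}$ and $\E K\le C\lambda^2(1+\|\theta\|^2)$.

If $K>n$, measure all coordinates of $\theta$ with total Euclidean error at most
$\delta/2$, and add standard Gaussian noise. This costs less than $K$
measurements and has total variation error at most $\delta/2$.

If $K\le n$, put $\theta'=\theta/\sqrt K$. Draw standard Gaussian vectors $g$
and accept each with probability $\min\{1,\exp(\la\theta',g\ra-1)\}$, until $K$
are accepted. Return their sum divided by $\sqrt K$. By symmetry the acceptance
probability is at least $\exp(-1)/2$, so the expected cost is $\mathcal O(K)$.

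The density of an accepted vector is proportional to the density of
$\mathcal N(\theta',I)$ times a factor in $(0,1]$, and this factor equals $1$
when $\la\theta',g\ra\le1$. If $\rho\ge\|\theta\|$, then
$\|\theta'\|^2\le1/(8\lambda)$. The total variation error for one accepted
vector is then at most
\[
\Pr\big(\mathcal N(\|\theta'\|^2,\|\theta'\|^2)>1\big)\le\exp(-\lambda).
\]
A sum of $K$ independent $\mathcal N(\theta',I)$ vectors, divided by $\sqrt K$,
has law $\mathcal N(\theta,I)$. The accumulated error is at most
$2^{-\lambda}+n\exp(-\lambda)\le\delta/2$. Finally, measurement errors of size
$\tau$ multiply each acceptance probability by a factor between $\exp(-\tau)$
and $\exp(\tau)$. Taking $\tau=\delta/(Cn)$ adds at most $\delta/4$ to the
error. \qed

\section{Proof of Lemma \ref{lem:learn}}

Fact 2 with $t=\sqrt m/4$ gives $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$ we
have $\mathsf D^+\mathsf D=I$. Hence, for all $u\in\R^n$ and $v\in\R^{n_y}$,
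\begin{equation}\label{eq:ls}
\|u-Av\|^2=\|\mathsf D^+(\mathsf Du-\mathsf Av)\|^2
\le\frac4{ms^2}\sum_{j=1}^m\big(\la d_j,u\ra-\la\alpha_j,v\ra\big)^2 .
\end{equation}

\textbf{Proof of (a).} Given $p_j$, the quantity $\la\alpha_j,v\ra$ is an odd,
$\ell\|v\|$-Lipschitz function of $d_j$. By Fact 1 its second moment is at most
$s^2\ell^2\|v\|^2$. So \eqref{eq:ls} with $u=0$ gives
$\E[\one\|Av\|^2]\le4\ell^2\|v\|^2$. Since $c$ is $\ell$-Lipschitz, (a) follows.

\textbf{Proof of (b).} Put $\bar y=\E y$, $\bar c=\E c(y)$ and
$\bar\psi(p)=\E\psi(x^0+d,p)$, where $d\sim\mathcal N(0,s^2I)$. Fix $j$ and
condition on $p_j$. Write $a(d)=\nabla_y\psi(x^0+d,p_j)$ and
$\bar a=\E a(d)=\nabla\bar\psi(p_j)$. Convexity in $x$ and concavity in $y$ give
the pointwise inequality
\[
\psi(x^0,y)+\la c(y),d\ra\le\psi(x^0+d,y)\le\psi(x^0+d,p_j)+\la a(d),y-p_j\ra .
\]
Taking expectations under \emph{any} coupling of $d$ and $y$, we obtain
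$\E\,\Xi_j(d,y)\ge-\Gamma_j$, where
\begin{align*}
\Xi_j(d,y)&=\la a(d)-\bar a,y-\bar y\ra-\la d,c(y)-\bar c\ra,\\
\Gamma_j&=\bar\psi(p_j)+\la\nabla\bar\psi(p_j),\bar y-p_j\ra-\E\psi(x^0,y).
\end{align*}
We have $\Xi_j=\la U,V\ra$ for the centered vectors
\[
U=(a(d)-\bar a,\,-\ell d),\qquad V=\big(y-\bar y,\,(c(y)-\bar c)/\ell\big).
\]
As functions of standard Gaussian vectors, they have Lipschitz constants
$\beta_U=\sqrt2\,\ell s$ and $\beta_V=\sqrt{2\Delta/n}=\sqrt{2\eta}\,s$. Thus
$\beta_U\beta_V=2\kappa^{1/6}s^2$ and $\beta_U^2\beta_V^2n/\kappa\le4s^2\Delta$.
For independent $d$ and $y$, Lemma~\ref{lem:gauss} with $\nu=1/\kappa$ gives
\[
\E\,\Xi_j^2\le Cs^2\big(\kappa^{1/6}\Gamma_j\ln\kappa+\Delta\big).
\]
The expression $\la\alpha_j,y-\bar y\ra-\la d_j,c(y)-\bar c\ra$ is the odd part
of $\Xi_j(d_j,y)$ in $d_j$, so its second moment obeys the same bound. Apply
\eqref{eq:ls} with $u=c(y)-\bar c$ and $v=y-\bar y$:
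\begin{equation}\label{eq:var}
\E\big[\one\|e(y)-\E_ye(y)\|^2\big]
\le C\Delta+C\kappa^{1/6}\ln\kappa\cdot\frac1m\sum_{j=1}^m\E\Gamma_j .
\end{equation}

It remains to bound the last average. The optimality condition for the
projection and the $\kappa$-smoothness of $\bar\psi$ give, respectively,
\begin{align*}
\la a_j^+,\bar y-p_{j+1}\ra
&\le\kappa\big(\|\bar y-p_j\|^2-\|\bar y-p_{j+1}\|^2-\|p_{j+1}-p_j\|^2\big),\\
\la a_j^+,p_{j+1}-p_j\ra
&\le\bar\psi(p_{j+1})-\bar\psi(p_j)+\kappa\|p_{j+1}-p_j\|^2
+\frac{\|a_j^+-\nabla\bar\psi(p_j)\|^2}{2\kappa}.
\end{align*}
Given $p_j$, the vector $a_j^+$ has mean $\nabla\bar\psi(p_j)$ and variance at
most $\ell^2ns^2=\kappa\Delta$. By \eqref{eq:sandwich},
$\bar\psi\le\max_\Y\psi(x^0,\cdot)+\Delta/2$. Add the two inequalities, take
expectations and average over $j$:
\[
\frac1m\sum_{j=1}^m\E\Gamma_j\le\E R(y)+\Delta+\frac\kappa m\|\bar y-y^0\|^2 .
\]
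Here $m\ge\kappa$. The function $R$ is $1$-strongly convex with minimum zero on
$\Y$, so $\|\bar y-y^0\|^2\le4R(\bar y)+4R(y^0)$. The average is therefore at
most $5\E R(y)+4\bar\Delta$, and \eqref{eq:var} proves (b). \qed

\section{Proof of Theorem \ref{th:stage}}

The failure probability follows from Lemmas~\ref{lem:sample} and
\ref{lem:learn} by a union bound. From now on all iterates belong to the ideal
run. Sums over $k$ run from $k_0$ to $N-1$ unless stated otherwise.

Put $z=(x,y,v)$, $z^0=(x^0,y^0,y^0)$, $\Z=\X\times\Y\times\R^{n_y}$ and
$F(z)=(\nabla_xG,-\nabla_yG,0)$. Define the symmetric matrix $Q$ by
\[
\|z\|_Q^2=\la Qz,z\ra=4\|z\|^2+B\|y-v\|^2 .
\]
Then $\|Q\|=4+2B\le k_0/4$, and the ideal run is
\begin{equation}\label{eq:chain}
z_{k+1}=\Pi_\Z\big[z_k-hF(z_k)-\tfrac1kQ(z_k-z^0)-\sigma(g_k,0,0)\big].
\end{equation}
We abbreviate $\gap^0=\gap_G(x^0,y^0)$.

\textbf{Step 1: convergence.} Let $u=(u_x,u_y,u_y)\in\Z$. Strong convexity and
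smoothness in $x$ give
\begin{align*}
\la\nabla_xG(x_k,y_{k+1}),x_{k+1}-u_x\ra\ge{}&G(x_{k+1},y_{k+1})-G(u_x,y_{k+1})\\
&+\tfrac12\|x_k-u_x\|^2-\tfrac\kappa2\|x_{k+1}-x_k\|^2 .
\end{align*}
Replacing $y_{k+1}$ by $y_k$ on the left changes that side by at most
\[
\tfrac12\|x_k-u_x\|^2+\tfrac{\ell^2}2\|y_{k+1}-y_k\|^2
+\ell\|y_{k+1}-y_k\|\,\|x_{k+1}-x_k\|.
\]
Adding the symmetric estimate for $y$, we get
\[
\la F(z_k),z_{k+1}-u\ra\ge G(x_{k+1},u_y)-G(u_x,y_{k+1})-2\kappa\|z_{k+1}-z_k\|^2 .
\]
Since $\|u-z^0\|_Q^2=4\|u-z^0\|^2$, the other two terms of \eqref{eq:chain}
satisfy
\begin{align*}
\la Q(z_k-z^0),z_{k+1}-u\ra&\ge\tfrac12\|z_{k+1}-z^0\|_Q^2-2\|u-z^0\|^2
-\tfrac{\|Q\|}2\|z_{k+1}-z_k\|^2,\\
\sigma\la g_k,x_{k+1}-u_x\ra&\ge\sigma\la g_k,x_k-u_x\ra-\sigma^2\|g_k\|^2
-\tfrac14\|z_{k+1}-z_k\|^2 .
\end{align*}
Multiply these three inequalities by $h$, $1/k$ and $1$, and add them. By the
optimality condition for the projection, the left sides add up to at most
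$\frac12(\|z_k-u\|^2-\|z_{k+1}-u\|^2-\|z_{k+1}-z_k\|^2)$. Because
$2\kappa h+\|Q\|/(2k)+1/4\le1/2$, we obtain
\begin{multline}\label{eq:step}
h\big[G(x_{k+1},u_y)-G(u_x,y_{k+1})\big]+\frac{\|z_{k+1}-z^0\|_Q^2}{2k}
+\frac{\|z_{k+1}-u\|^2}2\\
\le\frac{\|z_k-u\|^2}2+\frac2k\|u-z^0\|^2+\sigma^2\|g_k\|^2
-\sigma\la g_k,x_k-u_x\ra .
\end{multline}
Sum over $k$ and apply Young's inequality to $\sigma\la\sum_kg_k,u_x-x^0\ra$.
Since $1+2\sum_k1/k\le1+2\ln N\le T/72$, we have, for all such $u$
simultaneously,
\begin{equation}\label{eq:regret}
h\sum_k\big[G(x_{k+1},u_y)-G(u_x,y_{k+1})\big]
+\sum_k\frac{\|z_{k+1}-z^0\|_Q^2}{2k}\le\frac T{72}\|u-z^0\|^2+\zeta .
\end{equation}
Here
\[
\zeta=\sigma^2\sum_k\|g_k\|^2+\frac{\sigma^2}2\Big\|\sum_kg_k\Big\|^2
-\sigma\sum_k\la g_k,x_k-x^0\ra
\]
does not depend on $u$, and $\E\zeta=3\Delta/2$.

By strong convexity-concavity, a feasible pair lies within squared distance
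$2\gap_G$ both of the saddle point $(x^*,y^*)$ of $G$ and of its own pair of
best responses. Let $(u_x,u_y)$ be the best responses to $(\hat x,\hat y)$. The
triangle inequality gives $\|u-z^0\|^2\le24\gap_G(\hat x,\hat y)+12\gap^0$. By
Jensen's inequality, \eqref{eq:regret} yields
\[
\tfrac23T\,\E\gap_G(\hat x,\hat y)\le\tfrac16T\gap^0+\tfrac32\Delta
\le\tfrac16T\bar\Delta .
\]
This is the claimed bound on the gap.

Next take $u=(x^0,y^*,y^*)$ in \eqref{eq:regret}. We have
$\|u-z^0\|^2\le4\gap^0$ and $G(x_{k+1},y^*)-G(x^0,y_{k+1})\ge R(y_{k+1})-\gap^0$.
Shifting the index and using $R(y^0)\le\gap^0$, we get
\begin{equation}\label{eq:energy}
\sum_kh\,\E R(y_k)+\sum_k\frac1k\E\|z_k-z^0\|_Q^2\le CT\bar\Delta .
\end{equation}
Finally, \eqref{eq:step} with $k=k_0$ and $u=z^0$ gives
\begin{equation}\label{eq:first}
\E\|z_{k_0+1}-z^0\|^2\le2h\bar\Delta .
\end{equation}

\textbf{Step 2: stability.} For $z,z'\in\Z$, $q=z'-z$, any vector $r$ and any
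$k\ge k_0$,
\begin{equation}\label{eq:contract}
\Big\|q-h(F(z')-F(z))-\tfrac1kQ(q-r)\Big\|^2
\le\|q\|^2-\tfrac1k\big(\|q\|_Q^2-\|r\|_Q^2\big).
\end{equation}
To check this, expand the square. The quadratic term is at most
\[
2h^2\|F(z')-F(z)\|^2+2k^{-2}\|Q\|\,\|q-r\|_Q^2 .
\]
Its first part is absorbed by $-2h\la F(z')-F(z),q\ra$, by
Lemma~\ref{lem:coco}. Its second part is absorbed using $2\|Q\|\le k$ and the
identity $2\la Q(q-r),q\ra=\|q\|_Q^2+\|q-r\|_Q^2-\|r\|_Q^2$.

With $r=0$, inequality \eqref{eq:contract} shows that each step of
\eqref{eq:chain} is nonexpansive in $z_k$. Changing the noise from $(g_j)$ to
$(g'_j)$ therefore moves any iterate by at most $\sigma\sum_j\|g_j-g'_j\|$. So
every $y_k$ and every $\tilde y_i$ is a Lipschitz function of
$(g_{k_0},\dots,g_{N-1})$ with constant $\sigma\sqrt{N-k_0}=\sqrt{\Delta/n}$.
Lemma~\ref{lem:learn}(b) applies to all these points.

Now compare the run with a time shift of itself. Let $(z'_k)$ follow
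\eqref{eq:chain} from $z'_{k_0}=z^0$ up to index $N+1$, with a fresh Gaussian
vector $g'_{k_0}$ and with $g'_{k+1}=g_k$. Then $z'_k$ and $z_k$ have the same
law, so $q_k=z'_{k+1}-z_k$ has mean $\E z_{k+1}-\E z_k$. The steps that produce
$z'_{k+2}$ and $z_{k+1}$ use the same noise. Apply \eqref{eq:contract} with
$k+1$ in place of $k$ and with $r=(z_k-z^0)/k$:
\[
\|q_{k+1}\|^2\le\|q_k\|^2-\frac{\|q_k\|_Q^2}{k+1}
+\frac{\|z_k-z^0\|_Q^2}{k^2(k+1)} .
\]
Multiply by $k(k+1)$ and use $2\|q_k\|^2\le\|q_k\|_Q^2/2$:
\[
k(k+1)\|q_{k+1}\|^2+\tfrac k2\|q_k\|_Q^2
\le(k-1)k\|q_k\|^2+\tfrac1k\|z_k-z^0\|_Q^2 .
\]
Sum over $k$. By \eqref{eq:energy}, \eqref{eq:first} and $k_0^2h\le C$,
\begin{equation}\label{eq:speed}
\sum_kk\,\E\|q_k\|_Q^2\le CT\bar\Delta .
\end{equation}

\textbf{Step 3: extrapolation of the mean path.} The windows satisfy
\begin{equation}\label{eq:windows}
\frac{k_i}B\le|I_i|\le\frac{2k_i}B,\qquad k_{i+1}\le3k_i,\qquad
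\frac1{3B}\le\sum_{k\in I_i}\frac1k\le\frac2B .
\end{equation}
There are thus $\mathcal O(B\ln N)$ windows, and the first three contain
$\mathcal O(1)$ steps. In \eqref{eq:pred}, the numerator of $\omega_k$ lies in
$[0,4/B]$. Its denominator is at least $\sum_{j\in I_{i-2}}1/j\ge1/(3B)$. Hence
$0\le\omega_k\le12$.

Put $\dot y_k=\E y_{k+1}-\E y_k$ and $\dot v_k=\E v_{k+1}-\E v_k$. For $i\ge3$,
let $\mathcal I=I_{i-3}\cup\dots\cup I_i$ and
\[
E_i=\sum_{k\in\mathcal I}k\big(\|\dot v_k\|^2+B\|\dot y_k-\dot v_k\|^2\big).
\]
Jensen's inequality and \eqref{eq:speed} give $\sum_iE_i\le CT\bar\Delta$. Since
$\sum_{k\in\mathcal I}1/k\le8/B$, the Cauchy--Schwarz inequality gives
\[
\sum_{k\in\mathcal I}\|\dot y_k-\dot v_k\|\le\frac{\sqrt{8E_i}}B,\qquad
\sum_{k\in\mathcal I}\|\dot v_k\|\le\sqrt{8E_i}.
\]
The update of $v$ is linear, so
$k\dot v_k=-4(\E v_k-y^0)+B(\E y_k-\E v_k)$. Taking differences,
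\[
(k+1)\dot v_{k+1}-k\dot v_k=-4\dot v_k+B(\dot y_k-\dot v_k).
\]
Let $j=k_{i-3}$. It follows that $\|k\dot v_k-j\dot v_j\|\le5\sqrt{8E_i}$ for
$k\in\mathcal I$. Summing
$\dot y_l-j\dot v_j/l=(\dot y_l-\dot v_l)+(l\dot v_l-j\dot v_j)/l$ over
$j\le l<k$, we obtain
\[
\big\|\E y_k-\E y_j-(H_k-H_j)\,j\dot v_j\big\|\le C\sqrt{E_i}/B,
\qquad k\in\mathcal I .
\]
Thus $\E y_k$ is close to an affine function of $H_k$ on $\mathcal I$. The
weights $\omega_k$ extrapolate affine functions of $H_k$ exactly. Therefore
\begin{equation}\label{eq:extra}
\big\|\E y_k+\omega_k\E\tilde y_{i-3}-(1+\omega_k)\E\tilde y_{i-1}\big\|^2
\le CE_i/B^2,\qquad k\in I_i .
\end{equation}

\textbf{Step 4: the prediction error.} Finite differences change $b_k$ by at
most $C\sqrt\Delta$, which is absorbed in the bounds below. For $k\in I_i$ with
$i\ge3$, definition \eqref{eq:pred} gives
\[
c(y_k)-b_k=e(y_k)+\omega_ke(\tilde y_{i-3})-(1+\omega_k)e(\tilde y_{i-1}).
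\]
Put $R_k=\bar\Delta+\E R(y_k)+\E R(\tilde y_{i-1})+\E R(\tilde y_{i-3})$. We
bound the right side in three moves.

First, replace each $e(y)$ by $e(\E y)$. Since
$\E_ye(y)-e(\E y)=\E c(y)-c(\E y)$, Lemmas~\ref{lem:affine} and
\ref{lem:learn}(b) bound the mean squared error on $\mathcal E$ by
$C\kappa^{1/6}TR_k$.

Second, let $p=(\E y_k+\omega_k\E\tilde y_{i-3})/(1+\omega_k)$. Replace
$e(\E y_k)+\omega_ke(\E\tilde y_{i-3})$ by $(1+\omega_k)e(p)$. By
Lemma~\ref{lem:affine} for a two-point distribution and the convexity of $R$,
the squared error is at most $CR_k$.

Third, the remaining term is $(1+\omega_k)(e(p)-e(\E\tilde y_{i-1}))$. Both
points are deterministic, so Lemma~\ref{lem:learn}(a) and \eqref{eq:extra}
apply. Altogether,
\[
\E\big[\one\|c(y_k)-b_k\|^2\big]\le C\kappa^{1/6}TR_k+C\ell^2E_i/B^2 .
\]

We multiply by $h$ and sum over $k$. Nearby windows have comparable sizes by
\eqref{eq:windows}, and $R$ is convex. Hence \eqref{eq:energy} gives
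$\sum_{k\ge k_3}hR_k\le CT\bar\Delta$. Also $h|I_i|\le2hN/B\le CT/B$. The last
terms therefore contribute at most
$CT^2\bar\Delta\,\ell^2/B^3\le CT^2\bar\Delta\kappa^{1/6}$. Finally,
\eqref{eq:energy} gives
\[
\sum_kh\,\E\|\nabla_x\psi(x_k,y_k)-c(y_k)\|^2
\le hN\sum_k\frac1k\E\|x_k-x^0\|^2\le CT^2\bar\Delta .
\]
Since $h/\sigma^2=nT/\Delta$, we conclude that
\[
\sum_k\E\big[\one\|\theta_k\|^2\big]
=\frac{nT}\Delta\sum_kh\,\E\big[\one\|\nabla_x\psi(x_k,y_k)-b_k\|^2\big]
\le Cn\kappa^{1/6}T^3\frac{\bar\Delta}\Delta .
\]

\textbf{Step 5: counting queries.} Until failure, the actual run has the same
vectors $\theta_k$ as the ideal run. By Lemma~\ref{lem:sample}, its calls to
$\mathtt{Sample}$ cost $\Ot(N+n\kappa^{1/6}\bar\Delta/\Delta)$ queries in
expectation. Algorithm~\ref{alg:learn} costs $2m$ queries, the updates of $y$
cost at most $N$, and the values of $c$ cost $\mathcal O(nB\ln N)$. \qed

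\section{Proof of Theorem \ref{th:main}}

\textbf{Proof of (i).} Doubling $L$ if necessary, assume $\kappa_y\ge2$. Let
$(x^*,y^*)$ now denote the saddle point of $f$. With $\Lambda$ as in
\eqref{eq:prox}, define
\[
\varphi(x)=\max_{y\in\Y}f(x,y),\qquad
\Phi(w)=\min_{x\in\X}\big[\varphi(x)+\tfrac\Lambda2\|x-w\|^2\big].
\]
The Moreau envelope $\Phi$ is $\Lambda$-smooth and $(\mu_x/2)$-strongly convex,
and its minimizer is $x^*$. Its gradient is $\Lambda(w-x(w))$, where $x(w)$ is
the $x$-part of the saddle point of \eqref{eq:prox}. Hence a point with gap at
most $\nu^2/(2\Lambda)$ for \eqref{eq:prox} gives $\nabla\Phi(w)$ with error at
most $\nu$.

Run Nesterov's method on $\Phi$ from $w_0\in\X$, so that
$\Phi(w_0)-\min\Phi\le MD$. By Fact 3, after
\[
t_*=\Ot\big(\sqrt{\Lambda/\mu_x}\big)=\Ot\big(\sqrt{\kappa_x}\,\kappa_y^{1/6}\big)
\]
steps we have $\|w_{t_*}-x^*\|\le\varepsilon/(4M\kappa_y)$. For this it suffices
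to take $\nu^2/(\Lambda\varepsilon)$ inverse polynomial in the parameters hidden
by $\Ot$. As long as all earlier gradients have this accuracy, Fact 3 also keeps
the query points within squared distance $CMD/\mu_x$ of $x^*$. Every feasible
pair then has gap at most
\[
\Delta_0=C(\Lambda/\mu_x)(MD+LD^2)
\]
for the current subproblem.

To solve a subproblem, rescale it as in Definition 1. Run
Algorithm~\ref{alg:stage} with $\Delta=\Delta_0,\Delta_0/2,\Delta_0/4,\dots$,
starting each stage at the previous output. Consider the ideal runs. If the
expected initial gap of a stage is at most $\Delta$, then
$\E\bar\Delta\le2\Delta$. By Theorem~\ref{th:stage}, applied conditionally on
the starting point, the expected final gap is at most $\Delta/2$ and the
expected cost is $\Ot(n\kappa_y^{1/6}+\kappa_y)$. By induction and Markov's
inequality, $\Ot(1)$ stages reach gap $\nu^2/(2\Lambda)$ except with probability
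$1/(12t_*)$.

Choose $\delta$ inverse polynomially small, so that the total failure
probability over all stages is at most $1/12$. The expected cost until
termination, a failure or an inaccurate gradient is
$\Ot(t_*(n\kappa_y^{1/6}+\kappa_y))$, which is the bound in (i). Stop the method
if it exceeds twelve times this bound. With probability at least $3/4$, it
finishes with all gradients accurate.

Return $\hat x=\Pi_\X w_{t_*}$. Using $\Ot(\sqrt{\kappa_y})$ further queries,
the accelerated projected gradient method finds $\hat y\in\Y$ within distance
$\varepsilon/(2M)$ of the maximizer of $f(\hat x,\cdot)$. This maximizer is a
$\kappa_y$-Lipschitz function of $\hat x$. Therefore
\[
\gap_f(\hat x,\hat y)\le M\big(\|\hat x-x^*\|+\|\hat y-y^*\|\big)\le\varepsilon .
\]

\textbf{Proof of (ii).} Part (i) gives $\Ot(n\kappa^{5/6}+\kappa^{5/3})$. This
proves the claim for $n\ge\kappa^{5/6}$.

For smaller $n$, we minimize $\varphi$ by cutting planes with inexact
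subgradients, as in \cite{gladin}. Start from $\X$. At the centroid $x$ of the
current body, find $y$ with $f(x,y)\ge\varphi(x)-\tau$ using $\Ot(\sqrt\kappa)$
queries. With $n+1$ more queries, find $a$ within distance $\tau/D$ of
$\nabla_xf(x,y)$. Then
\[
\varphi(x')\ge\varphi(x)+\la a,x'-x\ra-2\tau\qquad\text{for all }x'\in\X .
\]
If $a=0$, the point $x$ is $2\tau$-optimal. Otherwise discard the points with
$\la a,x'-x\ra>0$. By Fact 4, within $\mathcal O(n\ln(1/\beta))$ steps some
point of $x^*+\beta(\X-x^*)$ is discarded. The centroid at that step is
$(\beta MD+2\tau)$-optimal. Selecting the centroid with the smallest observed
value $f(x,y)$ loses at most another $\tau$.

Take $\beta$ and $\tau/\varepsilon$ inverse polynomially small. Strong convexity
then gives $\|\hat x-x^*\|\le\varepsilon/(4M\kappa)$, and we find $\hat y$ as in
(i). The total cost is $\Ot(n(n+\sqrt\kappa))$, which is $\Ot(n\kappa^{5/6})$
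for $n<\kappa^{5/6}$.

\textbf{Proof of (iii).} Fix a feasible pair $(x^0,y^0)$ and add
$\frac\mu2(\|x-x^0\|^2-\|y-y^0\|^2)$ to $f$, with $\mu=\varepsilon/(2D^2)$. This
changes the gap by at most $\varepsilon/2$. Apply (ii) with accuracy
$\varepsilon/2$ and $\kappa=1+2LD^2/\varepsilon$. \qed

\section{Proof of Theorem \ref{th:lower}}

Let $\X,\Y$ be the unit balls centered at the origin. We construct a function
whose smoothness constant and gradient bound are absolute constants, and for
which the output has gap at least $1/(2k)$. Rescaling then proves the theorem.

\textbf{Step 1: a coupling that vanishes near zero.} Fix a smooth odd function
$p$, supported in $[-2,2]$, with $p(a)=a$ on $[-1,1]$. Define $q$ by
$q''=\|p\|_\infty|p''|$ and $q(0)=q'(0)=0$. Then $q=0$ on $[-1,1]$, and $q$ is
affine on each half-line $|a|\ge2$. The function
\[
\chi(a,b)=q(a)-q(b)-p(a)p(b)
\]
is convex in $a$, concave in $b$, and equals $-ab$ on $[-1,1]^2$. For $s>0$ put
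$W(r,t,s)=s^2\chi(r/s,t/s)$. Since $\nabla\chi$ is bounded,
\begin{equation}\label{eq:W}
|W|\le Cs(s+|r|+|t|),\qquad|W_s|\le C(s+|r|+|t|).
\end{equation}
All second derivatives of $W$ are bounded. This is immediate for those in
$(r,t)$. With $a=r/s$ and $b=t/s$, the others are
\begin{align*}
W_{rs}&=\chi_a-a\chi_{aa}-b\chi_{ab},\qquad
W_{ts}=\chi_b-a\chi_{ab}-b\chi_{bb},\\
W_{ss}&=2(\chi-a\chi_a-b\chi_b)+a^2\chi_{aa}+2ab\chi_{ab}+b^2\chi_{bb}.
\end{align*}
They are bounded because $p$ and $q''$ have compact support and $q(a)-aq'(a)$ is
bounded.

\textbf{Step 2: the hard function.} Let $u_1,\dots,u_k\in\R^n$ and
$v_1,\dots,v_k\in\R^{n_y}$ be orthonormal families. For $0<\rho\le1/k$, put
$s(x)=\rho\sqrt{1+\|x\|^2}$, $t_j=\la v_j,y\ra$, and
\[
r_1=\la u_1,x\ra-k^{-1/2},\qquad r_j=\la u_j-u_{j-1},x\ra\quad(j\ge2).
\]
Define
\[
f(x,y)=\sum_{j=1}^k\big[r_jt_j+W(r_j,t_j,s(x))\big]+C_1k\rho\|x\|^2 .
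\]
This function is concave in $y$. If $s$ is held fixed, the sum is convex in $x$
and its Hessian is bounded by an absolute constant, since the map
$(x,y)\mapsto(r_j,t_j)_{j\le k}$ is $2$-Lipschitz. We have
$\|\nabla s\|\le\rho$ and $\|\nabla^2s\|\le\rho/\sqrt{1+\|x\|^2}$. Also
$|W_s|\le C(1+\|x\|)$ on $\R^n\times\Y$, by \eqref{eq:W}. So the dependence of
$s$ on $x$ changes the Hessian by at most $Ck\rho$ in norm. For a large absolute
constant $C_1$, the function $f$ therefore satisfies Assumptions 1, 2 and 3 with
absolute constants.

By \eqref{eq:W}, we have $|f-\sum_jr_jt_j|\le C_2k\rho$ on $\X\times\Y$ for some
absolute $C_2\ge1$. Set $\rho=1/(4C_2k^2)$. Suppose that $\hat x\in\X$ and
$\la u_k,\hat x\ra=0$. Then $\sum_jr_j(\hat x)=-k^{-1/2}$, and so
\[
\max_{y\in\Y}\sum_jr_j(\hat x)t_j(y)=\Big(\sum_jr_j(\hat x)^2\Big)^{1/2}\ge\frac1k .
\]
All the $r_j$ vanish at the feasible point $k^{-1/2}\sum_ju_j$. Hence
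\begin{equation}\label{eq:hard}
\gap_f(\hat x,\hat y)\ge\frac1k-2C_2k\rho=\frac1{2k}
\qquad\text{for every }\hat y\in\Y .
\end{equation}

\textbf{Step 3: the resisting oracle.} Treat the output as one more query, and
pad the run so that the output is the last of $k\lfloor n/2\rfloor$ queries.
Split the run into $k$ phases of $\lfloor n/2\rfloor$ queries.

At the start of phase $j$, choose a unit vector $v_j$ orthogonal to
$v_1,\dots,v_{j-1}$ and to the $y$-parts of all earlier queries. This is
possible because $n_y\ge nk$. During the phase, answer according to $f$ with the
summands of index greater than $j$ deleted and with $u_j$ replaced by zero.

At the end of the phase, choose a unit vector $u_j$ orthogonal to
$u_1,\dots,u_{j-1}$ and to the $x$-parts of the queries of this phase. Require
also that $|\la u_j,x\ra|\le\rho\|x\|/2$ for all queries of earlier phases. The
orthogonality conditions leave a subspace of dimension at least $n/4$. By
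concentration on the sphere, a uniform unit vector in this subspace violates one
of the remaining conditions with probability at most $nk\exp(-n\rho^2/32)$. This
is less than $1$ for $n\ge Ck^4\ln(2k)$, so $u_j$ exists.

All answers agree with the final function. Indeed, consider a query $(x,y)$ of
phase $j$. For $i>j$ we have $t_i=0$ and $|r_i|\le\rho\|x\|<s(x)$, so summand
$i$ vanishes in a neighborhood of $(x,y)$. Moreover $\la u_j,x\ra=0$, so
replacing $u_j$ by zero changes neither the value nor the $y$-gradient of
summand $j$. The output belongs to phase $k$, and hence $\la u_k,\hat x\ra=0$.
Inequality \eqref{eq:hard} completes the proof. \qed

\end{document}
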